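# The Asymptotic Jitter Threshold of Two Coupled Nodes with Competing Time Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two noisy, linearly coupled nodes with coupling strength $\lambda$ and local delay $\tau_{\rm o}$ are known to synchronize for every constant transmission delay when $\lambda\tau_{\rm o}<1/2$. We determine how far this extends to a transmission delay, common to both directions, that varies around a nominal value $T$. For fixed $1/e<\lambda\tau_{\rm o}<1/2$ and $T\to\infty$, the largest amplitude tolerated in the worst case is asymptotic to $\beta J^2\tau_{\rm o}/\ln^2(T/\tau_{\rm o})$. Here $J$ is an explicit integral depending on $\lambda\tau_{\rm o}$, and $\beta=1.4392\ldots$ is one plus the square of the Laplace limit. With any smaller prefactor, every measurable variation leaves the fluctuations bounded. With any larger prefactor, a slow periodic variation makes them grow exponentially.

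## 1. Introduction

A node that tries to match its neighbors works with old information, since messages take time to arrive and further time to be acted upon. Hunt, Korniss, and Szymanski [1] compared these two delays in a stochastic two-node model and found that the local one dominates. If $\lambda\tau_{\rm o}<1/2$, no constant transmission delay destroys synchronization. Larger networks with constant delays are treated in Refs. [2,3], and the value $1/2$ reappears in recent work on consensus and flocking [4].

Real transmission delays vary in time, an effect called jitter. Without local delay, consensus is robust to such variations [5]. In general, however, a variable delay can destabilize an equation that is stable for each of its frozen values [6]. The standard small-gain criterion [7], applied to the model of Ref. [1], certifies only an amplitude of order $\tau_{\rm o}^2/T$, because the feedback loop has unit gain at zero frequency.

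In this Letter we find the worst-case jitter threshold for $1/e<\lambda\tau_{\rm o}<1/2$ and $T\to\infty$, including its exact prefactor. The threshold tends to zero, so in this range the result of Ref. [1] cannot be extended to any fixed jitter amplitude. It does so only as $1/\ln^2T$, far more slowly than the small-gain bound.

The argument uses several established ideas. A long delay interval can be viewed as a spatial coordinate [8], and a resonantly modulated delay produces plateaus [9]. Convolution powers of signed kernels are controlled by Fourier methods [10] and by Cramér's exponential tilting. The logarithm is the extremal example of a function of bounded mean oscillation [11,12], and its mean-square oscillation turns out to be the factor $\beta$.

## 2. A Stochastic Model with Local Delay and Transmission Jitter

We take the model of Ref. [1] and let a message arriving at time $t$ have age $T+\delta(t)$. We measure time in units of $\tau_{\rm o}$ and write $a=\lambda\tau_{\rm o}$. Then
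$$
\partial_th_i(t)=-a\left[h_i(t-1)-h_j\big(t-1-T-\delta(t-1)\big)\right]+\eta_i(t),\qquad \{i,j\}=\{1,2\}. \tag{1}
$$
The $\eta_i$ are independent white noises with $\langle\eta_i(t)\eta_i(t')\rangle=2D\,\delta_{\rm Dirac}(t-t')$, where $D>0$, and $h_i=0$ for $t\le0$. The jitter $\delta$ is deterministic and measurable.

The system is synchronizable if $u=h_2-h_1$ satisfies $\sup_t\langle u^2(t)\rangle<\infty$. The *jitter threshold* $\Delta_{\rm c}(T)$ is the supremum of those $\Delta\le T$ for which this holds whenever $|\delta|\le\Delta$.

Let $p$ solve $\dot p(t)=-ap(t-1)$ with $p(0)=1$ and $p=0$ for $t<0$. Put $w_-=1-1/a$ and $g(x)=ap(x-w_-)$. The kernel $g$ has unit mass and zero mean, and
$$
m(z)\equiv\int e^{zx}g(x)\,dx=\frac{ae^{w_-z}}{ae^z-z},\qquad H\equiv\ln m,\qquad H''(\kappa)=\frac{1-a(2-\kappa)e^\kappa}{(ae^\kappa-\kappa)^2}. \tag{2}
$$
Let $P=T+1/a$ and $\xi=\eta_2-\eta_1$. By variation of constants, the received signal $U(t)=u(t-T-\delta(t))$ obeys
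$$
U+AU=\zeta,\qquad AU(t)=\int g(x)\,U(t-P-\delta(t)-x)\,dx, \tag{3}
$$
where $\zeta(t)=(p*\xi)(t-T-\delta(t))$. Conversely, $u(t)=(p*\xi)(t)-a(p*U)(t-1)$.

Iterating $A$ generates a walk with signed step distribution $g$ and a drift of size at most $\Delta$. We call one step a *round*. A round with map $\phi$, where $|\phi(x)-x|\le\Delta$, acts on functions by
$$
A_\phi f(x)=\int g(y-\phi(x))f(y)\,dy .
$$
It acts on signed densities by the adjoint $\psi\mapsto g*\phi_\#\psi$, where $\phi_\#$ is the push-forward.

## 3. Scaling and Asymptotics of the Jitter Threshold

The function $(2-\kappa)e^\kappa$ increases from $2$ to $e$ on $[0,1]$. Hence, for $1/e<a<1/2$, the equation $a(2-\kappa)e^\kappa=1$ has exactly one root $\kappa_*\in(0,1)$. Define
$$
J(a)=\int_0^{\kappa_*}\sqrt{\frac{H''(\kappa)}{4\kappa}}\,d\kappa,\qquad \beta=1+\max_{y>0}\frac{y^2}{\cosh^2y}=1.4392\ldots \tag{4}
$$

**Theorem.** *Fix $1/e<a<1/2$. Then*
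$$
\lim_{T\to\infty}\Delta_{\rm c}(T)\ln^2T=\beta J(a)^2. \tag{5}
$$
*More precisely, fix $b>0$, put $\Delta=b/\ln^2T$, and let $T$ be sufficiently large.*

*(i) If $b<\beta J^2$, the system is synchronizable for every measurable $\delta$ with $|\delta|\le\Delta$.*

*(ii) If $b>\beta J^2$, there is a periodic Lipschitz $\delta$ with $|\delta|\le\Delta$ and $|\dot\delta|\le2\Delta$ such that $\limsup_{t\to\infty}t^{-1}\ln\langle u^2(t)\rangle>0$.*

Part (i) is proved in Appendices A and B, and part (ii) in Appendices A, C, and D. The next two paragraphs are only a guide to these proofs.

A path of the walk with velocity $H'(\kappa)$ carries positive weight as long as its tilt $\kappa$ stays below $\kappa_*$. Jitter can favor one path over its competitors by $2\Delta\kappa$ per round in the exponent. A nonuniform velocity costs $\frac12H''\,{\rm Var}(\kappa)$ per round. On a dominant path, the function $\Phi=\int_0^\kappa\sqrt{H''(s)/4s}\,ds$ therefore has variance at most $\Delta$ on every time interval.

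A negative weight for passing from one plateau of $U$ to the next amplifies their difference. To obtain one, $\Phi$ must rise to $J$ and fall again within about $T$ rounds. The best profile is logarithmic. For $0<s=e^{-2y}\le1$,
$$
{\rm Var}_{[-s,1]}(\ln|t|)=1+\frac{s\ln^2s}{(1+s)^2}=1+\frac{y^2}{\cosh^2y}\le\beta, \tag{6}
$$
with equality when $y\tanh y=1$. Thus $\Phi$ can gain $\sqrt{\Delta/\beta}$ per unit of $\ln|t|$, which gives Eq. (5).

We next give the prefactor near the ends of the range. As $a\to1/2$, one has $\kappa_*\simeq2(1-2a)$ and $H''(\kappa)\simeq2(\kappa_*-\kappa)$. As $a\to1/e$, one has $1-\kappa_*\simeq\sqrt{2(ea-1)}$, and $H''(\kappa)\simeq2/(1-\kappa)^2$ for $1-\kappa_*\ll1-\kappa\ll1$. Integration gives
$$
J^2\simeq\frac{\pi^2}{2}(1-2a)^2\quad(a\to1/2),\qquad J^2\simeq\frac18\ln^2(ea-1)\quad(a\to1/e). \tag{7}
$$

## 4. Discussion and Summary

In the original variables, for fixed $1/e<\lambda\tau_{\rm o}<1/2$ and $T/\tau_{\rm o}\to\infty$,
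$$
\Delta_{\rm c}\simeq\frac{\beta J(\lambda\tau_{\rm o})^2\,\tau_{\rm o}}{\ln^2(T/\tau_{\rm o})}. \tag{8}
$$
The prefactor vanishes at the boundary $1/2$ of Ref. [1] and diverges at $1/e$, where the response of a single node stops oscillating. The destabilizing jitter preserves the order of messages, and each of its frozen values is synchronizable. Allowing abrupt jitter does not lower the threshold to leading order.

The result carries over to any fixed connected undirected graph with the degree-normalized couplings of Ref. [2] and a common transmission delay. Each nonuniform mode obeys $U-\vartheta AU=\zeta$, where $\vartheta\in[-1,1)$ is an eigenvalue of the normalized adjacency matrix. If $|\vartheta|<1$, Lemma 1(b) below makes a power of $\vartheta A$ a contraction for all small $\Delta$, independently of $T$. The value $\vartheta=-1$ occurs exactly for bipartite graphs. Hence Eq. (8) holds for every bipartite graph, while for every other graph the threshold stays bounded away from zero.

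Our statements concern the worst case and are asymptotic. We give no rate of convergence in Eq. (5), and the growth rate established in part (ii) is extremely small. Random jitter, different jitter in the two directions, and the endpoints $a=1/e$ and $a=1/2$ are not covered.

## Appendix A. The Response of a Node and of a Block of Rounds

Positive constants $C,c$ may depend on $a$, $b$, and fixed auxiliary parameters, but not on $T$ or the jitter. We write $\hat\psi(z)=\int e^{zx}\psi(x)\,dx$ and $\|\psi\|_\kappa=\|e^{\kappa x}\psi\|_{L^2}$.

Expanding $|ae^z-z|^2$ at $z=\kappa+i\omega$ gives
$$
\frac{m(\kappa)^2}{|m(z)|^2}=1+H''(\kappa)\omega^2+\frac{2ae^\kappa}{(ae^\kappa-\kappa)^2}\int_0^\omega\big[t(1-\cos t)+(1-\kappa)(t-\sin t)\big]dt. \tag{A.1}
$$
Here $ae^\kappa>\kappa$ because $a>1/e$. The integral is nonnegative for $\kappa\le1$, and is comparable to $\min(\omega^2,\omega^4)$ for $|\kappa|\le1$.

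Thus $m$ has no poles in ${\rm Re}\,z\le\kappa_*$. By the standard theory of retarded equations [13], there is a small $s_0>0$ with $\kappa_*+3s_0<1$ such that $g$ and $g'$ are $O(e^{-(\kappa_*+3s_0)x})$. The only jump of $g$ is at $w_-$.

The zero of $H''$ at $\kappa_*$ is simple. For $-1\le\kappa\le\kappa_*+2s_0$, Eq. (A.1) and Plancherel's theorem therefore give
$$
|m(\kappa+i\omega)|\le\frac{C}{1+|\omega|},\qquad \|g*\psi\|_\kappa\le e^{H^+(\kappa)}\|\psi\|_\kappa, \tag{A.2}
$$
where $H^+(\kappa)=H(\kappa)+C(\kappa-\kappa_*)_+^2$. Taking $\omega=c\sqrt s$ with $s>0$ small, we also get
$$
|m(\kappa_*+s+i\omega)|\ge e^{cs^2}m(\kappa_*+s). \tag{A.3}
$$

Let $B$ be an odd integer nearest to $\Delta^{-4/5}$. A *block* consists of $B$ rounds with arbitrary measurable maps. Denote its kernel by $G$, and put $G_\kappa(x,y)=e^{\kappa(y-x)-BH(\kappa)}G(x,y)$.

**Lemma 1.** *As $\Delta\to0$, the following hold uniformly in the maps and for $\kappa$ in any compact subset of $(-\infty,\kappa_*)$.*

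*(a) $G(x,y)\ge0$ whenever $y-x\le BH'(\kappa)$.*

*(b) $|G_\kappa|\le1$ and $\int|G_\kappa(x,y)|\,dy\le e^{(|\kappa|+o(1))\Delta B}$.*

*(c) Any composition of $r/B$ kernels $|G_\kappa|$ is at least $r^{-1}e^{-(|\kappa|+o(1))\Delta r}$ at $y=x+rH'(\kappa)$.*

*Proof.* Fix $\kappa_1<\kappa_*$ above the compact set, and allow $-\ln^2B\le\kappa\le\kappa_1$. The symbol $\tilde O$ hides powers of $\ln B$. In this range $1/H''=\tilde O(1)$, and $H''$ and $H'''$ are bounded in a complex neighborhood of fixed width.

Let $g_j$ be the $j$th convolution power of $e^{\kappa x}g/m(\kappa)$. Let $\gamma_j$ be the Gaussian density with mean $jH'(\kappa)$ and variance $jH''(\kappa)$. Apply Fourier inversion, using Taylor's formula for $|\omega|\le cH''$ and Eq. (A.1) elsewhere. This gives
$$
\|g_j-\gamma_j\|_{L^\infty}=\tilde O(1/j),\qquad \|g_j'\|_{L^\infty}=\tilde O(1/j)\quad(j\ge3).
$$
The first bound is immediate for $j\le2$. Applying it at the tilts $\kappa\pm c/\sqrt j$ gives $|g_j(x)|\le\tilde O(j^{-1/2})e^{-c|x-jH'|/\sqrt j}$, so $\|g_j\|_{L^1}=\tilde O(1)$.

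Write each tilted round as $g_1(y-x)$ plus an error. Since $g$ has exponentially weighted bounded variation, the error is dominated by a convolution kernel of mass $\tilde O(\Delta)$ and height $\tilde O(1)$. Now expand the product of the $B$ rounds.

A term with $k<B$ errors contains an unperturbed run of length at least $B/(k+1)^2$. We bound this run in $L^\infty$ and all other factors in $L^1$. The term with $k=B$ is negligible. The terms with $k\ge2$ therefore sum to $\tilde O((\Delta B)^2B^{-1/2})=\tilde O(1/B)$.

In a term with one error, the error followed by $j-1$ unperturbed rounds has kernel $e^{\kappa v}g_j(y-x-v)-g_j(y-x)$, with $|v|\le\Delta$. For $j\ge3$, its modulus is at most $(e^{|\kappa|\Delta}-1)\gamma_j+\tilde O(\Delta/j)$. The two terms with $j\le2$ contribute $\tilde O(\Delta)$. Composing with $|g_{B-j}|$ and summing over $j$, we obtain
$$
|G_\kappa(x,y)-\gamma_B(y-x)|\le|\kappa|\Delta B\,\gamma_B(y-x)+\tilde O(1/B). \tag{A.4}
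$$

For (b), integrate Eq. (A.4) within $\sqrt B\ln^2B$ of the mean, and bound the tails using the tilts $\kappa\pm B^{-1/2}$. The total error is $\tilde O(B^{-1/2})=o(\Delta B)$.

For (c), note that $|G_\kappa|\ge[(1-|\kappa|\Delta B)\gamma_B-B^{-0.9}]_+$. This function is symmetric and unimodal about $BH'$. Its support has length at most $B$, and its mass is at least $1-(|\kappa|+o(1))\Delta B$. Convolution preserves symmetric unimodality [14]. The central value of a convolution power is thus at least its mass divided by the length of its support.

Equation (A.4), evaluated at the mean, proves (a) for $y-x\ge BH'(-\ln^2B)$. Below that value, $X=y-x-Bw_-$ is at most $B/\ln^2B$, and
$$
G(x,y)=a^B\int\prod_{j=1}^Bp(s_j)\,ds_1\cdots ds_{B-1}.
$$
Here $s_B$ is determined by the other steps, and $|\sum_js_j-X|\le\Delta B$. We have $p=1$ on $[0,1]$ and $p\ge0$ on $[0,2]$, which settles $X<3/2$.

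For $X\ge3/2$, the region where all $s_j\ge0$ has volume at least $V=(X-\Delta B)^{B-1}/(B-1)!$. The part where $k$ specified steps exceed $1$ has volume at most
$$
(X+\Delta B-k)_+^{B-1}/(B-1)!\le Ve^{-(k/2)\ln^2B}.
$$
Expanding $\prod_j[1+(p(s_j)-1)]$ shows that the integral is at least $V[1-\sum_{k\ge1}(CB)^ke^{-(k/2)\ln^2B}]>0$. ∎

## Appendix B. Synchronization Below the Threshold

Let $b<\beta J^2$, and let $n$ be a multiple of $B$ nearest to $P/\Delta$. A *path* $X$ is a sequence of positions at block boundaries, interpolated linearly in the number of rounds. Its weight is the product of the kernels $|G|$. With both endpoints fixed, the normalized weights form a probability measure.

**Lemma 2.** *There is $w_0>0$ with the following property. Consider between $3n$ and $4n$ rounds, with endpoints of mean velocity in $[-w_0,w_0]$. The probability that $G<0$ on some block at least $n$ rounds from both ends is $o(1)$, uniformly.*

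*Proof.* For $w=H'(\kappa)$ with $0\le\kappa\le\kappa_*$, let $\Phi(w)=\int_0^\kappa\sqrt{H''(s)/4s}\,ds$. Then $\Phi'(w)=(4\kappa H'')^{-1/2}$. Choose $\epsilon>0$ and $0<w_0<w_1<w_2<H'(\kappa_*)$ with
$$
\Phi(w_1)-\Phi(w_0)>(1+\epsilon)^2\sqrt{b/\beta}. \tag{B.1}
$$

*A concentration bound.* Consider an interval of whole blocks containing $r$ rounds. Condition on its endpoints, and suppose its mean velocity $H'(\kappa)$ lies in $\mathcal W=[0.95w_-,w_2]$. Let $\chi$ be supported in the interval, with $\int\chi=0$, $|\chi|\le C$, and $\int\chi^2\le Sr$, where $c\le S\le C$.

Let $\chi_j$ be the block averages of $\chi$, and let $\theta=o(1)$. Apply Lemma 1(b) at the tilts $\kappa+\theta\chi_j$, and Lemma 1(c) to the normalization. This gives
$$
\mathbb E\,e^{\theta\int\chi\dot X}\le r\exp\left[\tfrac12(H''+o(1))\theta^2Sr+(2|\kappa|+o(1))\Delta r\right].
$$
The optimal $\theta$ in Markov's inequality is $o(1)$, since $r\ge B\gg\ln T$. Except with probability $T^{-5}$,
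$$
\Big|\int\chi\dot X\Big|\le\sqrt{Sr}\,\sqrt{(4|\kappa|H''+o(1))\Delta r+C\ln T}. \tag{B.2}
$$

*The optimal average.* Let $I=[-s,1]$ give equality in Eq. (6). Truncating, centering, and rescaling $\ln(1/|t|)$ gives a bounded $\chi_0$ supported in $I$ with
$$
\int\chi_0=0,\qquad \int\chi_0\ln\frac1{|t|}\,dt=1,\qquad |I|^{1/2}\|\chi_0\|_{L^2}\le\frac{1+\epsilon}{\sqrt\beta}.
$$
Put $\Theta(t)=\frac1{2t}\int_{-t}^t\chi_0$. This function is bounded, is supported in $[-1,1]$, and has integral $1$. Choose $1<\varrho\le2$ with $\varrho-1\le(1+\epsilon)\ln\varrho$, and set $\chi_1(t)=\int_1^\varrho\chi_0(vt)\,dv$. Then $\chi_1$ has mean zero and is supported in $I$, and
$$
\varrho\Theta(\varrho t)-\Theta(t)=\frac{\chi_1(t)+\chi_1(-t)}2,\qquad |I|^{1/2}\|\chi_1\|_{L^2}\le\frac{(1+\epsilon)^2\ln\varrho}{\sqrt\beta}. \tag{B.3}
$$

*Passing through the scales.* Put the time origin at the start of a given interior block. Let $\rho_l=n\varrho^{-l}$ for $0\le l\le l_*$, where $\rho_{l_*}\in[B,2B]$. Let $I_l$ be $[-\rho_l,\rho_l]$ enlarged to whole blocks. Let $I_{-1}$ be the entire time span and $I_{l_*+1}$ the given block. Write $m_l$ for the mean velocity on $I_l$, and $M_l=\int\Theta(t)\dot X(\rho_lt)\,dt$.

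Apply Eq. (B.2) on $I_l$ to differences of averaging weights. Whenever $m_l\in\mathcal W$, it shows that $m_{l+1}$ is within $o(1)$ of $m_l$. For $0\le l\le l_*$ the same holds for $M_l$ and for the mean velocities on the enlargements of $\pm\rho_lI$.

If $m_l\in[w_0,w_1]$, apply Eq. (B.2) on these two enlargements to $\chi_1(\pm t/\rho_l)$. By Eq. (B.3),
$$
|\Phi(M_{l+1})-\Phi(M_l)|\le\big((1+\epsilon)^2+o(1)\big)\sqrt{\Delta/\beta}\,\ln\varrho+C\sqrt{\ln T/\rho_l}. \tag{B.4}
$$
There are $O(\ln T)$ tests per block and fewer than $T^2$ blocks. All these implications therefore hold together with probability $1-o(1)$.

Suppose they hold and the block is negative. By Lemma 1(a), $m_{l_*+1}>w_1$. Let $l_0$ be the last index with $m_{l_0}\le w_0$. Velocities are at least $w_--\Delta$, and $|I_{l+1}|\ge|I_l|/4$. Since $m_{l_0+1}>0$, it follows that $m_{l_0}\in\mathcal W$.

From $l_0$ until $m_l$ first exceeds $w_1$, the average $M_l$ therefore moves from $w_0+o(1)$ to $w_1+o(1)$. Sum Eq. (B.4) over these indices. Since $l_*\ln\varrho\le(1+o(1))\ln T$ and $\sum_l\sqrt{\ln T/\rho_l}=o(1)$, the result contradicts Eq. (B.1). ∎

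Lemma 2 does not control blocks near the ends of a path. The following induction removes the need to do so.

*Proof of part (i).* We may set $\delta=0$ for $t\le0$. On $\mathbb R\times\{\pm1\}$ define $\mathbf Af(t,\sigma)=A[f(\cdot,-\sigma)](t)$. Let $|\mathbf A^B|$ be the operator whose kernel is the modulus of that of $\mathbf A^B$. Put
$$
K=\tfrac12(\mathbf A^n+\mathbf A^{n+B}),\qquad \bar K=\tfrac12\big(|\mathbf A^B|^{n/B}+|\mathbf A^B|^{n/B+1}\big),\qquad K^-=\tfrac12(\bar K-K)\ge0.
$$
Only paths with a negative block contribute to $K^-$. Lemma 2 thus gives the kernel inequality
$$
\bar KK^-\bar K\le o(1)\bar K^3+\mathcal R. \tag{B.5}
$$
Here $\mathcal R$ collects the paths whose mean velocity is outside $[-w_0,w_0]$. By Lemma 1(b) at small fixed tilts, its norm on $L^\infty$ is at most $e^{-cn}$.

First let $\zeta$ be deterministic and bounded, and put $f=1+\sigma U$ and $F=|f|$. Then $f-\mathbf Af=\sigma\zeta$. If $\sup|\zeta|$ is small enough, $|f-Kf|\le e^{-n}$.

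There is $\Lambda=e^{o(n)}$ such that $\bar K1\le\Lambda$ and $\bar KF\ge1/\Lambda$. The first bound is Lemma 1(b). For the second, the two terms of $\bar K$ land on opposite sheets because $B$ is odd. By Lemma 1(c), both give weight $e^{-o(n)}$ to the times $t-(n+B)P-x$ with $0\le x\le1$, as $BP=o(n)$. Finally, $F(t,+)+F(t,-)\ge2$.

Writing $f_-$ for the negative part of $f$, we claim that at all times
$$
\bar Kf_-\le\tfrac18\bar KF,\qquad \bar KK^-F\le\tfrac1{16}\bar KF. \tag{B.6}
$$
For $t\le0$ we have $f=1$. Moreover $K^-1=o(1)$ there, since the negative part of $g^{*B}$ has mass at most $e^{-cB}$ by Lemma 1(a,b). So the claim holds for $t\le0$.

Suppose it holds up to time $t-1$. At those times $F\le2\bar KF$, and
$$
f\ge\bar KF-2\bar Kf_--2K^-F-e^{-n}\ge\tfrac12\bar KF-2K^-F.
$$
Consequently
$$
f_-\le2K^-F,\qquad \bar KF\le2F+4K^-F,\qquad \bar K^2F\le3\bar KF.
$$
Also $\bar Kf\ge\frac34\bar KF$ on both sheets, and the two values of $\bar Kf$ sum to $2\bar K1$. Hence $F\le6\Lambda$ at those times.

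All the operators look back by more than one time unit. Up to time $t$ we therefore have
$$
\bar K^3F\le6\bar KF+12\bar KK^-F,\qquad \bar KK^-F\le o(1)\bar K^3F+12\Lambda e^{-cn},
$$
the second by Eq. (B.5). These imply $\bar KK^-F\le o(1)\bar KF$. Since $\bar Kf_-\le2\bar KK^-F$, Eq. (B.6) holds up to time $t$.

Thus $F\le6\Lambda$ at all times, and the map $\zeta\mapsto U$ is bounded on $L^\infty$. Its kernel has uniformly bounded total variation in each row. The random forcing has $\langle\zeta^2\rangle\le4D\|p\|_{L^2}^2$, so Minkowski's inequality bounds $\langle U^2\rangle$ and then $\langle u^2\rangle$. ∎

## Appendix C. A Negative Crossing Weight Above the Threshold

Let $b>\beta J^2$ and $\alpha=1-\Delta/P$. Define signed densities by $\hat\nu_j(z)=\prod_{i=1}^jm(\alpha^iz)$ and $\pi_j=g*\nu_j$, with $\pi_0=g$. By Eqs. (A.1) and (A.2), each such density $\nu$ satisfies
$$
\|\nu\|_\kappa\le C\hat\nu(\kappa)\le Ce^{C\kappa^2P/\Delta}\qquad(|\kappa|\le\kappa_*). \tag{C.1}
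$$
Taking $\kappa=\pm c\Delta$ bounds the mass of $|\nu|$ outside $[-P/1000,P/1000]$ by $e^{-c_1\Delta P}$, for some $c_1>0$. Taking $\kappa=\pm\sqrt{\Delta/P}$ bounds its total mass.

From now on, put $n=\lfloor c_1P^2/10\rfloor$, $R=\alpha^{-n}$, and $\pi=\pi_n$. Then $\ln R\asymp\Delta P$, and
$$
\|\nu\|_{L^1}\le T,\qquad \int_{|x|>P/1000}|\nu|\le R^{-9},\qquad \|\nu_n\|_{L^\infty}+\|\pi'\|_{L^2}\le C. \tag{C.2}
$$

**Lemma 3.** *There are $N\le T^{1-c}$ Lipschitz maps $\phi_1,\dots,\phi_N$, with $|\phi_j(x)-x|\le\Delta$ and $|\phi_j'-1|\le\Delta$, and a point $\ell=o(P)$, such that the density $\psi$ obtained from $\pi$ by these rounds satisfies*
$$
q\equiv\int_\ell^\infty\psi*\psi\le-R^{-o(1)}.
$$

*Proof.* We use the following scales, rounded to integers:
$$
d=\Delta^{-10},\quad r=\Delta^{-15},\quad W=\Delta^{-20},\quad n_{\rm f}=\Delta^{-30},\quad N_0=\Delta^{-40}.
$$

*Step 1: the tilt profile.* For a small fixed $\epsilon>0$, put
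$$
V(\kappa)=\min\left\{\Delta^{1/4}\kappa,\ (1-\epsilon)\sqrt{\frac{4\Delta\kappa}{\beta(H''(\kappa)+\epsilon)}}\right\}.
$$
Let $\kappa(t)=\kappa_*$ for $0\le t\le N_0$. Then let $t\dot\kappa=-V(\kappa)$ until $\kappa$ reaches $\Delta^2$, at a time $N_1$, and keep $\kappa$ constant afterwards. We have
$$
\ln\frac{N_1}{N_0}=\int_{\Delta^2}^{\kappa_*}\frac{d\kappa}{V}\le o(\ln T)+\frac{\sqrt{\beta/\Delta}}{1-\epsilon}\int_0^{\kappa_*}\sqrt{\frac{H''+\epsilon}{4\kappa}}\,d\kappa .
$$
Since $b>\beta J^2$, this is at most $(1-2c)\ln T$ for small $\epsilon$. Let $N_2=kr$ be a multiple of $r$ nearest to $N_1\Delta^{-4}$.

Define $\mathcal B(\kappa',\kappa)=H^+(\kappa')-H(\kappa)-(\kappa'-\kappa)H'(\kappa)$. For $0\le t'\le t$, let $\bar\kappa$ be the mean of $\kappa(|v|)$ over $-t'\le v\le t$. We claim
$$
\int_{-t'}^t\big[\mathcal B(\bar\kappa,\kappa(|v|))-2\Delta\bar\kappa\big]dv\le-\epsilon\Delta^3t. \tag{C.3}
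$$
Indeed, $|d\ln V/d\ln t|\le C\Delta^{1/4}$. With $V_t=V(\kappa(t))$ and $0<v\le v'\le1$, this gives
$$
|\kappa(tv)-\kappa(tv')|\le V_t\,v^{-C\Delta^{1/4}}\ln(v'/v).
$$
Write the variance as half the mean squared difference of two values. By Eq. (6) and dominated convergence, the variance of $\kappa(|v|)$ is at most $(\beta+o(1))V_t^2$. Its third absolute moment about $\kappa(t)$ is $O(V_t^3)$. Taylor's formula then bounds the mean of $\mathcal B$ by
$$
\tfrac12\beta\big(H''(\kappa(t))+\epsilon\big)V_t^2\le2(1-\epsilon)^2\Delta\kappa(t).
$$
Since $\bar\kappa\ge\kappa(t)\ge\Delta^2$, Eq. (C.3) follows.

*Step 2: a probe.* Let $[\psi]_x$ be the supremum of $|\int\psi\varphi|$ over real $1$-Lipschitz functions $\varphi$ supported in $[x-1,x+1]$. A *hat* is a translate of $(1-|y|)_+$.

Given $|z|\le2$, there is a map $\phi$ as in the lemma, equal to the identity outside $[x-1,x+1]$, such that $\mu=\phi_\#\psi-\psi$ obeys
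$$
|\hat\mu(z)|\ge c|z|\Delta[\psi]_xe^{x{\rm Re}\,z},\qquad \|g*g*\mu\|_{\kappa'}\le C[\psi]_xe^{\kappa'x}, \tag{C.4}
$$
for every $\kappa'$ allowed in Eq. (A.2). We call this map a probe.

To construct it, take $x=0$ and a nearly optimal $\varphi$. For $v$ equal to either the real or the imaginary part of $\varphi e^{-zy}$, we have $|\int\psi ve^{zy}|\ge[\psi]_0/3$. Set $\phi(y)=y+c\Delta v(y)$ and expand $\hat\mu(z)=\int\psi\,(e^{z\phi}-e^{zy})$ to first order. The remainder is $O(|z|^2\Delta^2[\psi]_0)$, which proves the first bound. The second follows from $|\hat\mu(z')|\le C(1+|z'|)[\psi]_0$ and Eq. (A.2). The same argument gives the second bound for the piece of $\psi$ cut out by a hat at $x$, before or after a probe.

*Step 3: the stages.* Starting from $\psi_0=\pi$, we build $k$ stages of $r$ rounds each. Write $\psi_{i+1}=\mathcal U_i\psi_i$, $t_i=N_2-ir$, and $\kappa_i=\kappa(t_i)$.

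Given a predicted position $\bar x_i$, choose $x_i$ maximizing $[\psi_i]_xe^{-|x-\bar x_i|}$ within a factor $2$. With $Z_i=[\psi_i]_{x_i}$, the triangle inequality gives
$$
[\psi_i]_x\le2Z_ie^{|x-x_i|}\quad\text{for all }x. \tag{C.5}
$$

To start, note that $\kappa_0=\Delta^2$ and $\hat\pi(\kappa_0)\ge1$. By Eq. (C.1) at the tilts $0$ and $2\kappa_0$, the region $|x|>C\Delta P$ contributes $o(1)$ to $\int|\pi|e^{\kappa_0x}$. Splitting the rest into hats, we find $\bar x_0=O(\Delta P)$ with $[\pi]_{\bar x_0}e^{\kappa_0\bar x_0}\ge\hat\pi(\kappa_0)/T$. Hence
$$
\|\pi\|_{\kappa_0}\le CTZ_0e^{\kappa_0x_0}. \tag{C.6}
$$

In stage $i$, put $w=H'(\kappa_i)$ and $\bar x_{i+1}=x_i+r(w+\Delta)$. The first map is either the identity or the probe at $x_i$ with $z=\kappa_i$. The second map is the identity. In round $j\ge3$, the displacement is $+\Delta$ within distance $d$ of $x_i+j(w+\Delta)$, is $-\Delta$ beyond distance $2d$, and is linear in between. We claim that one of the two choices gives
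$$
Z_{i+1}\ge Z_i\exp\big\{r[H(\kappa_i)-\kappa_iw]-Cd+|x_{i+1}-\bar x_{i+1}|\big\}. \tag{C.7}
$$

Normalize $x_i=0$ and $Z_i=1$, and divide each round by $e^{H(\kappa_i)+\kappa_i\Delta}$. The two possible outputs differ by the output generated by $\mu$.

Suppose first that the displacement in rounds $j\ge3$ is $+\Delta$ everywhere. Use Eq. (A.2) at the tilts $\kappa_i\pm cd/r$. It shows that the part of the evolved $\mu$ farther than $d/2$ from the moving center is at most $e^{-cd^2/r}$, in both the weighted $L^1$ and $L^2$ norms.

An actual round has norm at most $(1-2\Delta/d)^{-1/2}$ in $\|\cdot\|_{\kappa_i}$. Replacing the rounds one at a time therefore changes the output by at most $e^{C\Delta r/d-cd^2/r}\le e^{-c\Delta^{-5}}$.

By Eq. (C.4), the integral of the actual difference against $e^{\kappa_iy}$ times the hats within $d$ of $\bar x_{i+1}$ has modulus at least $c\Delta^3$. One hat and one of the two outputs account for a fraction $c/d$ of it. This proves Eq. (C.7).

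*Step 4: paths that leave.* Let $\chi_i$ be the sum of the hats centered at $x_i+l$, for integers $|l|\le W$. For $0\le\kappa'\le\kappa_*+s_0$ and any density $f$,
$$
\|\mathcal U_i\chi_i\psi_i\|_{\kappa'}\le e^{CW}Z_ie^{\kappa'x_i},\qquad \|\mathcal U_i(1-\chi_i)f\|_{\kappa'}\le Ce^{r[H^+(\kappa')-\kappa'\Delta]}\|f\|_{\kappa'}. \tag{C.8}
$$
The first bound follows from Step 2 and Eq. (C.5). For the second, compare with displacement $-\Delta$ everywhere in rounds $j\ge3$. The two evolutions differ only within $Cr$ of $x_i$. By Eq. (A.2) at the tilts $\kappa'\pm s_0$, the resulting error is at most $e^{Cr-cW}\|f\|_{\kappa'}$.

Insert $1=\chi_i+(1-\chi_i)$ at each $i=0,\dots,k$. This writes $\psi_k=\sum_{j=-1}^k\psi^{(j)}$, where $j$ is the last index at which $\chi_j$ is selected, and $j=-1$ means never. Translate and rescale so that $x_k=0$ and $Z_k=1$.

Since $\kappa'\le1$, the last term in Eq. (C.7) compensates for the shift from $\bar x_{i+1}$ to $x_{i+1}$ in the weight $e^{\kappa'x}$. Dividing Eq. (C.8) by Eq. (C.7), stage by stage, gives for $j\ge0$
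$$
\|g*g*\psi^{(j)}\|_{\kappa'}\le\exp\Big\{CW+\int_0^{t_j}\big[\mathcal B(\kappa',\kappa(t))-2\Delta\kappa'+C\Delta^5\big]dt\Big\}. \tag{C.9}
$$
Replacing the sum by an integral costs only $O(r)$, because $\kappa(t)$ is monotone. By Eq. (C.6), the bound also holds for $j=-1$, with $t_{-1}=N_2$ and $\kappa'=\Delta^2$.

Take any pair $j,j'$ with $\max(t_j,t_{j'})>N_0$. There is a common tilt $\kappa'\in[\Delta^2,\kappa_*]$ such that
$$
\|g*g*\psi^{(j)}\|_{\kappa'}\,\|g*g*\psi^{(j')}\|_{\kappa'}\le e^{-c\Delta^3N_0}. \tag{C.10}
$$
If $j,j'\ge0$, this follows from Eq. (C.3). Otherwise take $\kappa'=\Delta^2$, for which the exponent is at most $CW+CN_1-\Delta^3N_2$.

*Step 5: the change of sign.* Put $s=\Delta^2$ and $\kappa=\kappa_*+s$, and take $z=\kappa+i\omega$ from Eq. (A.3). Let $\psi_{\rm m}$ be the sum of the $\psi^{(j)}$ with $t_j\le N_0$. By Eq. (C.9), $\|g*g*\psi_{\rm m}\|_{\kappa\pm s}\le e^{CW}$.

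We finish with $n_{\rm f}$ rounds whose maps are the identity, except possibly for a probe at $0$ in the first. If the probe is used, we add its $\mu$ to $\psi_{\rm m}$. By Eq. (C.4), one choice gives $|\hat\psi_{\rm m}(z)|\ge c\Delta$. In either case $|\hat\psi_{\rm m}(\kappa)|\le e^{CW}$.

Let $Q(y)=\int_y^\infty g^{*2n_{\rm f}}*\psi_{\rm m}*\psi_{\rm m}$, so that $\hat Q(z)=z^{-1}m(z)^{2n_{\rm f}}\hat\psi_{\rm m}(z)^2$. Since $s^2n_{\rm f}\gg W$, Eq. (A.3) yields
$$
2\int Q_-(y)e^{\kappa y}dy\ge|\hat Q(z)|-\hat Q(\kappa)\ge m(\kappa)^{2n_{\rm f}}.
$$
The Cauchy–Schwarz inequality gives, for $\kappa'>0$,
$$
\Big|\int_y^\infty f_1*f_2\Big|\le\frac{e^{-\kappa'y}}{\kappa'}\|f_1\|_{\kappa'}\|f_2\|_{\kappa'}. \tag{C.11}
$$
At $\kappa'=\kappa\pm s$ this shows $|Q(y)|e^{\kappa y}\le m(\kappa)^{2n_{\rm f}}e^{Csn_{\rm f}-s|y|}$. Hence $Q(y)\le-e^{-Cn_{\rm f}}$ at some point with $|y|\le Cn_{\rm f}$. By Eqs. (C.10) and (C.11), all other pairs contribute at most $T^2e^{Cn_{\rm f}-c\Delta^3N_0}$ there, which is negligible.

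Undoing the normalization gives $q\le-Z_k^2e^{-Cn_{\rm f}}$ at a point $\ell=2x_k+O(n_{\rm f})$, after $N=N_2+n_{\rm f}$ rounds. Equation (C.7) and the choice of $\bar x_0$ give
$$
\exp\Big\{\sum_i|x_i-\bar x_i|-CN-C\Delta^3P\Big\}\le Z_k\le\|\psi_k\|_{L^1}\le Te^{CN}.
$$
Thus $Z_k\ge R^{-o(1)}$ and $x_k=o(P)$. ∎

## Appendix D. Growth of the Fluctuations

We now prove part (ii). Note that $T$ and $e^{CN}$ are both $R^{o(1)}$.

*A growth bound.* Suppose $E+AE=\rho$ on $[t_1,t_2]$, where $t_2-t_1\le T^4$ and $\dot\delta\le\gamma\le1/2$ with $\gamma\ge0$. Then on this interval
$$
|E|\le T^C(1-\gamma)^{-(t_2-t_1)/2T}\Big(\sup|\rho|+\sup_{[t_1-2P,t_1]}|E|+e^{-cP}\sup_{t\le t_1}|E|\Big). \tag{D.1}
$$
To see this, move the contribution of times before $t_1$ to the right-hand side. The restriction of $A$ to the interval has $L^2$ norm at most $(1-\gamma)^{-1/2}$ and delays by at least $T$. Sum the finite Neumann series, and use that $A$ maps $L^2$ boundedly into $L^\infty$.

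*The jitter.* Put $\phi_0(x)=\alpha x$. For any increasing map let $\phi^*(x)=\ell-\phi^{-1}(\ell-x)$. A cycle starting at time $t_*$ is divided into windows, the $j$th consisting of the times $t_*+(j-\frac12)P-x$ with $|x|\le P/2$. The windows receive, in order, the maps
$$
\phi_0^*\ (n\text{ times}),\quad \phi_1^*,\dots,\phi_N^*,\quad {\rm id},\quad \phi_N,\dots,\phi_1,\quad \phi_0\ (n+2\text{ times}).
$$
In a window with map $\phi$, set $\delta=\phi(x)-x$ for $|x|\le0.3P$, and let $\delta$ return linearly to $0$ at $x=\pm P/2$. The cycle ends at the midpoint of its last window, where $\delta=0$, and then repeats. This jitter satisfies $|\delta|\le\Delta$ and $|\dot\delta|\le2\Delta$.

Say that $U$ has *level* $L\ne0$ at $t_*$ if the following three conditions hold:

1. $|U-L|\le R^{-0.9}|L|$ on $[t_*-0.28P,\,t_*]$.
2. $|U+L|\le R^{-0.9}|L|$ on $[t_*-1.28P,\,t_*-0.72P]$.
3. $|U|\le R^{0.6}|L|$ on $[t_*-P,t_*]$, and $|U|\le R|L|$ at all earlier times.

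We show that, without forcing, one cycle multiplies $|L|$ by at least $1+|q|$. Normalize $L=1$. Put $f_j(x)=(-1)^jU(t_*+(j-\frac12)P-x)$ and $k=n+2N+1$.

*The ideal evolution.* Let $F_0=f_0$ on $|x|\le0.22P$, with $F_0=1$ to the left and $F_0=-1$ to the right. For $j\le k$, let $F_j=A_\phi F_{j-1}$, using the $j$th listed map on the whole line. For $1\le j\le n$,
$$
F_j(x)=\int F_0\big(\ell+\alpha^{-j}(x-\ell+y)\big)\nu_j(y)\,dy.
$$
By Eq. (C.2), $|F_j|\le TR^{0.6}$, and $F_j=-{\rm sgn}\,x+O(R^{-8})$ for $|x|\ge0.24P$. Moreover,
$$
F_n(x)=1-2\int_{\ell-x}^\infty\nu_n+O(TR^{-0.4}).
$$
The next $2N+1$ rounds preserve constants, and their kernels have exponential moments at most $e^{CN}$. Hence $F_j=-{\rm sgn}\,x+O(R^{-7})$ for $|x|\ge0.25P$ and all $j\le k$. Also $|F_j|\le R^{o(1)}$ for $n\le j\le k$.

The operator $A_{\phi^*}$ sends $\int_{\ell-x}^\infty\nu$ to $\int_{\ell-x}^\infty\phi_\#(g*\nu)$. The maps $\phi_1^*,\dots,\phi_N^*,{\rm id}$ therefore turn $\nu_n$ into the density $\psi$ of Lemma 3. The adjoints of the following $N$ rounds turn $\pi$ into $\psi$ as well. Consequently,
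$$
\int\pi F_k=1-2q+O(R^{-0.3}). \tag{D.2}
$$

*Comparison with the true solution.* Define $\tilde U=U$ before $t_*$, and $\tilde U=(-1)^jF_j$ in window $j\le k$. The true and ideal maps agree for $|x|\le0.3P$. Outside that range the $F_j$ are nearly constant, and the constants match across adjacent windows. Thus $\tilde U+A\tilde U=O(R^{-0.9})$.

In the first $n$ windows $\dot\delta\le1.51\Delta/P$, so the growth factor in Eq. (D.1) is at most $R^{0.76}$. In the next $2N+1$ windows it is $R^{o(1)}$. Hence $|U-\tilde U|\le R^{-0.13}$ through window $k$.

Put $\tilde f_j=f_j1_{|x|\le P/2}$. By Eq. (D.2) and Lemma 3,
$$
L'\equiv\int\pi\tilde f_k=1-2q+O(R^{-0.1})\ge1+|q|.
$$

*Restoring the plateaus.* In the remaining windows $\dot\delta\le\Delta/P$, so Eq. (D.1) gives $|U|\le R^{1/2+o(1)}$. There the difference $\tilde f_j-A_{\phi_0}\tilde f_{j-1}$ is at most $R$ everywhere, and at most $Re^{-cP}$ for $|x|\le0.3P$. Also
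$$
A_{\phi_0}^if(x)=\int f(\alpha^ix+y)\pi_{i-1}(y)\,dy.
$$
Telescoping and using Eq. (C.2), we find for $|x|\le0.29P$
$$
f_{k+n+1}(x)=\int\tilde f_k(\alpha^{n+1}x+y)\pi(y)\,dy+O(R^{-7})=L'+O(R^{-1+o(1)}).
$$
One more round gives the same estimate for $f_{k+n+2}$ on $0\le x\le0.28P$. Thus $U$ has level $\pm L'$ at the end of the cycle.

*The noise.* Take a cycle boundary $t_*>4P$. Choose a Lipschitz $\zeta$ with $|\zeta|\le1$ that equals $-1$ on $[t_*-1.3P,t_*-0.7P]$ and vanishes outside $[t_*-1.4P,t_*-0.6P]$. Up to time $t_*$ we have $U=\zeta-A\zeta$, which has level $1$.

Write $\zeta(t)=\zeta_0(t-T-\delta(t))$. This forcing comes from the compactly supported $L^2$ input $\xi_0(t)=\dot\zeta_0(t)+a\zeta_0(t-1)$. By the above, its response $u_0$ grows exponentially along an arithmetic progression of times.

Finally, write the solution for a general input as $u(t)=\int_0^t\Gamma(t,s)\xi(s)\,ds$. The Cauchy–Schwarz inequality gives
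$$
\langle u^2(t)\rangle=4D\int_0^t\Gamma(t,s)^2ds\ge\frac{4D\,u_0(t)^2}{\|\xi_0\|_{L^2}^2}.
$$
This proves part (ii). ∎

## References

[1] D. Hunt, G. Korniss, B.K. Szymanski, The impact of competing time delays in coupled stochastic systems, Phys. Lett. A 375 (2011) 880; arXiv:1011.2957.

[2] D. Hunt, B.K. Szymanski, G. Korniss, Network coordination and synchronization in a noisy environment with time delays, Phys. Rev. E 86 (2012) 056114; arXiv:1209.4240.

[3] Y.-P. Tian, C.-L. Liu, Consensus of multi-agent systems with diverse input and communication delays, IEEE Trans. Autom. Control 53 (2008) 2122.

[4] E. Continelli, J. Haskovec, C. Pignotti, Consensus and flocking with transmission and reaction delays, arXiv:2604.18848 (2026).

[5] A.V. Proskurnikov, G.C. Calafiore, Delay robustness of consensus algorithms: continuous-time theory, IEEE Trans. Autom. Control 68 (2023) 5301.

[6] J. Louisell, Delay differential systems with time-varying delay: new directions for stability theory, Kybernetika 37 (2001) 239.

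[7] C.-Y. Kao, B. Lincoln, Simple stability criteria for systems with time-varying delays, Automatica 40 (2004) 1429.

[8] F.T. Arecchi, G. Giacomelli, A. Lapucci, R. Meucci, Two-dimensional representation of a delayed dynamical system, Phys. Rev. A 45 (1992) R4225.

[9] D. Müller, A. Otto, G. Radons, Laminar chaos, Phys. Rev. Lett. 120 (2018) 084102.

[10] P. Diaconis, L. Saloff-Coste, Convolution powers of complex functions on $\mathbb Z$, Math. Nachr. 287 (2014) 1106; arXiv:1205.6490.

[11] F. John, L. Nirenberg, On functions of bounded mean oscillation, Commun. Pure Appl. Math. 14 (1961) 415.

[12] L. Slavin, V. Vasyunin, Sharp results in the integral-form John–Nirenberg inequality, Trans. Amer. Math. Soc. 363 (2011) 4135.

[13] R. Bellman, K.L. Cooke, Differential-Difference Equations, Academic Press, 1963.

[14] A. Wintner, Asymptotic Distributions and Infinite Convolutions, Edwards Brothers, 1938.
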